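# Exact Laws and Finite-Sample Confidence Sets for Streaming $r$-PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing Gaussian and bootstrap approximations for Oja's algorithm rest on a linearization, so they apply only after convergence and only when the error is very small. We go beyond both restrictions for Gaussian data. When the step size $\eta$ is divided by $1-\eta\|X_t\|^2/2$, the algorithm has an explicit equilibrium law for every covariance, rank and step size. We use this law to prove three results. First, we find the exact constant in the operator-norm error and the critical step size, for general spectra and growing rank. Second, we approximate the entire error matrix by a Gaussian in total variation. When the rank is small relative to the dimension, this holds up to the critical step size, where the error is of constant order, and a coupling carries the error formula over to the uncorrected algorithm. Third, we construct one-pass confidence sets for the leading eigenspace that are valid for **every** covariance, rank, dimension, step size and sample size. They need no eigengap and no burn-in, and once the algorithm has converged to a small error their radius is asymptotically at most twice that error.

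## 1 Introduction

Streaming PCA estimates the leading $r$-dimensional eigenspace of a covariance matrix $\Sigma\in\mathbb R^{d\times d}$ while reading each observation once and storing $O(dr)$ numbers. The standard method [2] starts from a Haar-distributed frame $U_0$ and iterates
$$U_t=\mathrm{QR}\big(U_{t-1}+w_tX_tX_t^\top U_{t-1}\big).\tag{1}$$
A user wants to know how the error of $U_n$ is distributed, and whether a given run can be trusted. The known answers are perturbative, and their hypotheses involve the unknown spectrum.

**Prior analysis of the error.** Convergence rates are known up to constants or logarithms [3–6]. Xu and Li [1] recently obtained an operator-norm rate that adapts to a small tail spectrum, with separate dense-tail and sparse-tail regimes. Exact high-dimensional limits, including a critical step size, are known for spiked covariances of fixed rank [7, 8]. A diffusion approximation has an explicit invariant law in dimension two [9]. These results do not give the law of the discrete algorithm, or the exact error and critical step size at growing rank.

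**Uncertainty quantification.** Gaussian and bootstrap approximations were proved for $r=1$ in [10, 11] and for general $r$ in [1]. Averaged iterates and anytime-valid envelopes are studied in [12, 13]. In a spiked model with constant signal strength, the approximations of [1] require $n\gg d^2$, although the algorithm already works at $n\asymp d\log d$. There is also a problem of principle. Every invariant subspace of $\Sigma$ is a fixed point of the mean dynamics, so replicates might agree with each other and all be wrong. We know of no streaming confidence set that rules this out without conditions on the spectrum.

### 1.1 Contributions

We study (1) with the *corrected step*
$$w_t=\frac{\eta}{1-\eta\|X_t\|^2/2}.\tag{2}$$
This is the implicit midpoint, or Cayley, form of Oja's update. It costs one extra inner product per observation.

**Exact error and phase transition.** In equilibrium, the error matrix has a truncated Gaussian density times a Jacobian (Theorem 1). Its operator norm is asymptotically $\min(\rho,1)$, where
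$$\rho^2=\frac\eta2\,\min_{\lambda_{r+1}<z<\lambda_r}\ \sum_{i=1}^d\frac{z\lambda_i}{|\lambda_i-z|}\tag{3}$$
and the $\lambda_i$ are the eigenvalues of $\Sigma$ (Theorem 2). Thus the algorithm loses a direction of the eigenspace exactly at $\rho=1$.

**Gaussian approximation.** Theorems 3 and 4 bound the total variation distance from the error matrix to a Gaussian, in equilibrium and after finitely many steps. This covers all statistics of the error at once.

| Reference | Data | Rank | Conclusion | Range |
|---|---|---|---|---|
| [7, 8] | spiked | fixed | limiting overlap | $\eta\asymp1/d$ |
| [1] | sub-Gaussian | growing | law of the Frobenius error | $\eta(r^{9/2}d^{3/2}+r^3d^2)\to0$ |
| This paper, step (2) | Gaussian | growing | law of the whole error matrix | $\rho\le1-\varepsilon$, $\eta\sqrt{rd}\to0$ |

*Table 1. Ranges are specialized to Example 1 with $\lambda$ fixed and $r\le d/2$, so that $\rho^2\asymp\eta d$. Logarithmic factors are omitted.*

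**Confidence sets without conditions on the spectrum.** At no time can the iterate concentrate near a wrong subspace (Theorem 5). Agreement between independent runs is therefore a finite-sample certificate.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. Let $\mathrm{Gr}$ be the set of rank-$r$ orthogonal projectors on $\mathbb R^d$, where $1\le r<d$, with Haar measure $dP$. For invertible $A$, let $A\cdot P$ be the projector onto $A\,\mathrm{range}(P)$. The largest principal angle $\vartheta(P,Q)=\arcsin\|P-Q\|$ is a metric on $\mathrm{Gr}$, with closed balls $\mathbb B(Q,t)$.

## 2 Problem formulation and preliminaries

**Assumption 1.** The $X_t$ are i.i.d. $N(0,\Sigma)$ and independent of the Haar initialization.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Except in Section 3.3, we assume $\lambda_d>0$ and $\Delta:=\lambda_r-\lambda_{r+1}>0$. The algorithm is rotation equivariant, so we take $\Sigma=\mathrm{diag}(\Lambda_*,\Lambda_\perp)$. The target is $P_*=\mathrm{diag}(I_r,0)$. The projectors $P_t=U_tU_t^\top$ of (1)–(2) satisfy
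$$P_t=g(X_t)\cdot P_{t-1},\qquad g(x)=I+\frac{\eta\,xx^\top}{1-\eta\|x\|^2/2}.$$

**Sine and tangent matrices.** Almost every $P$ has a unique orthonormal basis of the form $\binom{(I-S^\top S)^{1/2}}{S}$. This is the Procrustes-aligned basis used in [1]. The *error matrix* $S=S(P)\in\mathbb R^{(d-r)\times r}$ determines $P$, and $\|S\|=\|P-P_*\|$. The *tangent matrix* is $T=S(I-S^\top S)^{-1/2}$.

**Scale-invariant quantities.** Put $\tilde\eta=\eta\Delta$, $\kappa=\lambda_1/\Delta$ and $\alpha=\tilde\eta\kappa^2$. Let $G$ be the $(d-r)\times r$ matrix with independent entries $G_{lj}\sim N(0,\sigma_{lj}^2)$, where
$$\sigma_{lj}^2=\frac{\eta\lambda_j\lambda_{r+l}}{2(\lambda_j-\lambda_{r+l})},\qquad \sigma=\max_{l,j}\sigma_{lj}.$$
This is the small-step limit found in [1]. We have $\sigma\le\rho$ and $\sigma^2\le\alpha$.

**Example 1 (Spiked covariance).** If $\Lambda_*=\lambda I_r$ and $\Lambda_\perp=I_{d-r}$, then
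$$\sigma^2=\frac{\eta\lambda}{2(\lambda-1)},\qquad\rho=\sigma\big(\sqrt r+\sqrt{d-r}\big).$$

## 3 Main results

### 3.1 Exact law and sharp error

**Theorem 1 (Equilibrium law).** *For every $\eta>0$, the chain $(P_t)$ is reversible with respect to the matrix Bingham law*
$$\mu(dP)\propto\exp\{-\eta^{-1}\mathrm{tr}(\Sigma^{-1}P)\}\,dP,$$
*and the law of $P_n$ converges to $\mu$ in total variation. Under $\mu$, the error matrix has density proportional to*
$$\exp\Big\{-\sum_{l,j}\frac{S_{lj}^2}{2\sigma_{lj}^2}\Big\}\,\det(I-S^\top S)^{-1/2}\,\mathbf 1\{\|S\|<1\}.\tag{4}$$

**Theorem 2 (Exact error and phase transition).** *Along any sequence of problems with $\rho=O(1)$ and $\sigma^2\log^3d=o(\rho^2)$,*
$$\frac{\|P-P_*\|}{\min(\rho,1)}\longrightarrow1\qquad\text{in probability under }\mu.$$

There is no restriction on the rank or the condition number, and no limiting spectrum is assumed. In Example 1, the second hypothesis only says $d\to\infty$.

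The dense-tail and sparse-tail regimes of [1] correspond to the two halves of the sum in (3). Indeed, $\rho^2$ lies between $v$ and $2v$ for $v=\sum_l\sigma_{lr}^2+\sum_j\sigma_{1j}^2$. The upper bound comes from taking $z$ to be the harmonic mean of $\lambda_r$ and $\lambda_{r+1}$.

### 3.2 Gaussian approximation

Fix $\varepsilon\in(0,1/2]$. Positive constants $c,C,c_0,C_0$ depend only on $\varepsilon$.

**Theorem 3 (Total variation bound).** *If $\rho\le1-\varepsilon$ and $\sigma^2\log^3d\le c_0$, then under $\mu$,*
$$\mathrm{TV}(S,G)\le C\Big(\sum_{l,j}\sigma_{lj}^4\Big)^{1/2}.$$

In Example 1 the bound is at most $C\rho^2\sqrt{r/d}$, so it can vanish while the error stays of constant order.

**Theorem 4 (Finite time and the uncorrected algorithm).** *Let $M=nd\lambda_1/\lambda_d$, and assume*
$$\rho\le1-\varepsilon,\qquad \alpha\big(r+\log^3(nd)\big)\le c_0,\qquad n\tilde\eta\ge C_0\log M.\tag{5}$$

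*(i) The law of $P_n$ is within $1/n$ of $\mu$ in total variation.*

*(ii) Let $P_n^\circ$ be the output of (1) on the same data with the constant step $\eta_\circ$ defined by $1/\eta=1/\eta_\circ+\mathrm{tr}(\Sigma)/2$. For $0<u\le1$,*
$$\mathbb P\big\{\|P_n^\circ-P_n\|_F>u\big\}\le\frac1n+C\,(n\tilde\eta)\,\alpha\kappa r\,\frac{\rho^2}{u^2}.$$

We note two consequences for the uncorrected algorithm.

- **Exact error.** If Theorems 2 and 4 apply and $(n\tilde\eta)\alpha\kappa r\to0$, then $\|P_n^\circ-P_*\|=(1+o_{\mathbb P}(1))\rho$. In Example 1 with $r=1$ and $\eta_\circ=\delta/d$, the squared overlap tends to $(\lambda-1-\delta/2)/((\lambda-1)(1+\delta/2))$ whenever this is positive. This is the known spiked limit [7, 8].
- **Why linearization needs $d^{3/2}\ll n$.** Take Example 1 with $r,\lambda$ fixed, $d\to\infty$, $n\tilde\eta\asymp\log n$ satisfying (5), and $\eta d\log n\to0$. The coupling error is $o_{\mathbb P}(\sigma)$, whereas $\|G\|_F$ fluctuates on the scale $\sigma$. So $\|G\|_F$ gives the law of the Frobenius error. Using $\eta_\circ$ in place of $\eta$, as in [1], shifts the center by order $\sigma\eta d^{3/2}$. In this range, that approximation holds if and only if $\eta d^{3/2}\to0$.

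### 3.3 Confidence sets

Here $\Sigma$ is any positive semidefinite matrix, and $P_*$ is the projector onto any choice of $r$ leading eigenvectors.

**Algorithm 1.**

1. Start $B+1$ copies of (1)–(2) from independent Haar frames.
2. Deal the observations to the copies in turn, until each has received $n$. Call the outputs $P^{(0)},\dots,P^{(B)}$.
3. Set $\hat t=\max_{1\le b\le B}\vartheta(P^{(b)},P^{(0)})$. Return $\mathcal C=\mathbb B(P^{(0)},\hat t)$ if $\hat t\le1/16$, and $\mathcal C=\mathrm{Gr}$ otherwise.

**Theorem 5 (Finite-sample coverage).** *Let $\Sigma,d,r,n$ and $\eta>0$ be arbitrary. For every $Q\in\mathrm{Gr}$ and $t\le1/16$,*
$$\mathbb P\{P_n\in\mathbb B(Q,t)\}>5/6\quad\Longrightarrow\quad P_*\in\mathbb B(Q,t).\tag{6}$$
*Consequently, $\mathbb P\{P_*\in\mathcal C\}\ge1-(5/6)^B$.*

- **Cost.** The choice $B=17$ gives 95% coverage with $O(dr)$ memory.
- **Size.** When Theorems 2 and 4 apply and $B$ is fixed, the triangle inequality gives $\hat t\le(2+o_{\mathbb P}(1))\arcsin\rho$. This is twice the error of one run.
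- **Tuning.** One may run $K$ prespecified step sizes on the same stream and keep the smallest set. By a union bound, its coverage is at least $1-K(5/6)^B$.

## 4 Main proof ideas

Each corrected step is a collision that conserves $(2/\eta)P+XX^\top$ and preserves volume. This gives Theorem 1. The collision is a Yang–Baxter map of the kind that describes matrix solitons [14], and invariant product measures for such maps appear in [15, 16]. We have not found the connection to Oja's algorithm in the literature.

For Theorems 2 and 3, the variances have the form $1/(a_j+b_l)$. This keeps the fluctuations of the log-Jacobian in (4) bounded away from the boundary, at every rank. It also makes $\|G\|$ computable from [19, 20], by a factorization like the one used for Chandrasekhar's $H$-equation [23]. Complex matrices with these variances are known to be tied to last-passage percolation [18]. The closest work on Bingham laws is by Yun and Dudeja [17], who study private PCA. They prove a phase transition and an asymptotic Gaussian approximation in total variation for fixed rank and convergent spectra.

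Theorem 4 uses the tangent recursion of [1]. The exact law keeps a stationary trajectory bounded, and a weighted norm contracts along it.

For Theorem 5, concentration of $P_n$ near $Q$ forces the underlying matrix product to map a large ball around $Q$ into a small one. Stationarity then forces $\mu$ to peak near $Q$, which it cannot do at a wrong eigenspace. Using symmetry and independent replicates is an older idea; see [21]. The new step is excluding the wrong centers of symmetry at every finite time.

## 5 Discussion

The exact statements use Gaussian data and the step (2), whereas [1] allows sub-Gaussian data. Theorem 4 reaches the critical step size only when $\alpha r$ is small. For larger ranks, and for $\rho\ge1$, Theorem 2 describes the equilibrium without a mixing rate. The confidence sets are conservative and split the sample. Universality of (3), and a version of Theorem 5 for decreasing step sizes, remain open.

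## A Proof of Theorem 1

**Step 1: Conservation law.** Put $\beta=2/\eta$. Outside a null set, $Px\neq0$, $(I-P)x\ne0$ and $\|x\|^2\ne\beta$. Identify the plane $E$ spanned by $Px$ and $(I-P)x$ with $\mathbb C$, these vectors pointing along $1$ and $i$. The matrix $g(x)$ fixes $E^\perp$ pointwise, and
$$g(x)1=1+\frac{(x+\bar x)x}{\beta-|x|^2}=\frac{\beta+x^2}{\beta-|x|^2}.$$
Let $u=(\beta+x^2)/|\beta+x^2|$. Let $R=R(P,x)$ be the reflection acting as $v\mapsto u\bar v$ on $E$ and as the identity on $E^\perp$. Define $\Phi(P,x)=(P',x')=(RPR,Rx)$. The range of $P$ is the sum of the real axis and a subspace of $E^\perp$, so $P'=g(x)\cdot P$.

For $v\in E$, the matrix $vv^\top$ is a linear function of $(|v|^2,v^2)$. Moreover, $\beta u^2+(u\bar x)^2=u^2\,\overline{(\beta+x^2)}=\beta+x^2$. Hence
$$\beta P'+x'x'^\top=\beta P+xx^\top.\tag{7}$$

**Step 2: Reversibility.** The map $\Phi$ commutes with the action of $O(d)$ on pairs $y=(P,x)$, and $\Phi(y)=R(y)y$. Thus $\Phi(\Phi y)=R(y)\Phi(y)=y$. For $f\ge0$ and $dy=dP\,dx$, averaging over Haar $O\in O(d)$ gives
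$$\int f(\Phi y)\,dy=\iint f(OR(y)y)\,dO\,dy=\iint f(Oy)\,dO\,dy=\int f(y)\,dy.$$
The law $\mu\otimes N(0,\Sigma)$ has density proportional to $\exp\{-\frac12\mathrm{tr}[\Sigma^{-1}(\beta P+xx^\top)]\}$. By (7), the involution $\Phi$ preserves it. So $(P,P')$ is exchangeable.

**Step 3: Convergence.** The transition operator $\mathcal K$ is a self-adjoint contraction on $L^2(\mu)$. Suppose $\mathcal Kh=\pm h$ with $h\ne0$. Then $\mathbb E(h(P')\mp h(P))^2=0$. The action of $GL_d$ on $L^2(dP)$ is continuous, so $h(g(x)\cdot P)=\pm h(P)$ in $L^2$ for every $\|x\|^2<\beta$. Taking $x=0$ excludes the minus sign.

These $g(x)$ generate a group containing all positive definite matrices, and hence $SO(d)$. So $h$ is constant. The spectral theorem now gives $\mathcal K^n(dP/d\mu)\to1$ in $L^2(\mu)$, and this function is the density of $P_n$ with respect to $\mu$.

**Step 4: Density of $S$.** Let $k=\min(r,d-r)$ and write $S=\sum_{i\le k}\sin\theta_i\,u_iv_i^\top$. Under Haar measure the singular vectors are uniform, and the angles have density [22] proportional to
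$$\prod_{i<j}|\sin^2\theta_i-\sin^2\theta_j|\prod_i\sin^{d-2k}\theta_i.\tag{8}$$
Lebesgue measure $dS$ has the same expression times $\prod_i\cos\theta_i$. So the Haar density of $S$ is proportional to $\det(I-S^\top S)^{-1/2}$. Finally,
$$\mathrm{tr}(\Sigma^{-1}P)=\mathrm{tr}\,\Lambda_*^{-1}+\sum_{l,j}(\lambda_{r+l}^{-1}-\lambda_j^{-1})S_{lj}^2,$$
which gives (4). ∎

## B Proofs of Theorems 2 and 3

Let $z$ attain the minimum in (3). Put $a_j=\frac2\eta(z^{-1}-\lambda_j^{-1})>0$, $b_l=\frac2\eta(\lambda_{r+l}^{-1}-z^{-1})>0$ and
$$\ell(x)=\sum_j\frac1{a_j-x}+\sum_l\frac1{b_l+x}.$$
Then $\sigma_{lj}^2=1/(a_j+b_l)$. Also, $\rho^2=\ell(0)$ is the minimum of $\ell$ on $\mathcal I=(-\min_l b_l,\min_j a_j)$.

### B.1 The norm of the Gaussian matrix

**Lemma 1.** *We have $\mathbb E\|G\|\le2\rho$. The median $m$ of $\|G\|$ satisfies $|m-\rho|\le C\sqrt{\sigma\rho}\,\log^{3/4}d$, with $C$ absolute.*

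*Proof.* For unit vectors,
$$\mathbb E(u^\top Gv-u'^\top Gv')^2\le2\sum_l\frac{(u_l-u_l')^2}{b_l}+2\sum_j\frac{(v_j-v_j')^2}{a_j}.$$
The Sudakov–Fernique inequality gives the first claim.

For the second, we use [19, Theorem 1.1] with Lehner's formula [20]. Together they state that a centered symmetric Gaussian $d\times d$ matrix $\mathsf X$ satisfies
$$|\mathbb E\lambda_{\max}(\mathsf X)-w_*|\le C\big(\|\mathrm{Cov}\,\mathsf X\|\,\|\mathbb E\mathsf X^2\|\big)^{1/4}\log^{3/4}d,$$
where $w_*=\inf_{\Psi\succ0}\lambda_{\max}(\Psi^{-1}+\mathbb E\,\mathsf X\Psi\mathsf X)$. Apply this to $\mathsf X=\left(\begin{smallmatrix}0&G^\top\\G&0\end{smallmatrix}\right)$, for which $\|\mathrm{Cov}\,\mathsf X\|\le2\sigma^2$ and $\|\mathbb E\mathsf X^2\|\le\rho^2$. Since $|m-\mathbb E\|G\||\le C\sigma$, it remains to prove $w_*=\rho$.

Looking at diagonal entries and using $(\Psi^{-1})_{ii}\ge1/\Psi_{ii}$, we may restrict to $\Psi=\mathrm{diag}(p,q)$. Set
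$$f(x)=w-\sum_l\frac{q_l}{b_l+x},\qquad h(x)=w-\sum_j\frac{p_j}{a_j-x}.$$
Then $w_*$ is the infimum of those $w$ for which some $p,q>0$ satisfy $p_jf(a_j)\ge1$ and $q_lh(-b_l)\ge1$ for all $j,l$. Partial fractions give
$$f(x)h(x)=w^2-\sum_j\frac{p_jf(a_j)}{a_j-x}-\sum_l\frac{q_lh(-b_l)}{b_l+x}.\tag{9}$$
If $w$ is feasible, $f$ passes from $-\infty$ to a positive value on $\mathcal I$. At its zero $x$, (9) gives $w^2\ge\ell(x)\ge\rho^2$.

Conversely, let $w>\rho$. By continuity, assume that the eigenvalues are distinct. The rational function $w^2-\ell$ has two zeros in $\mathcal I$, and one between any two consecutive poles on the same side of $\mathcal I$. These are all $d$ of its zeros. Let $x_l$ be the first zero to the right of $-b_l$, and $y_j$ the first zero to the left of $a_j$. Define
$$f(x)=w\prod_l\frac{x-x_l}{x+b_l},\qquad h(x)=w\prod_j\frac{y_j-x}{a_j-x}.$$
By interlacing, these functions have the form above with $p,q>0$. Since $fh=w^2-\ell$, comparing residues in (9) shows that every constraint holds with equality. ∎

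### B.2 Removing the Jacobian

View $\mu$ as a law on error matrices. Let $\gamma$ be the law of $G$, and $K_t=\{\|S\|\le t\}$. For $t<1$, let $\varphi(s)=-\frac12\log(1-s^2)$ on $[0,t]$, continued along its tangent for $s>t$. Put $J_t(S)=\sum_i\varphi(s_i)$, where the $s_i$ are the singular values of $S$. On $K_t$, the measure $\mu$ is proportional to $e^{J_t}\gamma$.

The gradient $\nabla J_t$ is obtained by applying $\varphi'$ to the singular values. Since $\varphi'$ is bounded, Lipschitz and zero at zero, $\|\nabla J_t\|\le C_t$ and $\nabla J_t$ is $C_t$-Lipschitz in Frobenius norm. In particular,
$$\sum_{l,j}\sigma_{lj}^2(\partial_{lj}J_t)^2\le\sum_ja_j^{-1}\|(\nabla J_t)e_j\|^2\le C_t^2\rho^2.\tag{10}$$
So $J_t$ is $C_t\rho$-Lipschitz in the standardized entries $S_{lj}/\sigma_{lj}$.

**Lemma 2.** *Under the hypotheses of Theorem 3, with $t=1-\varepsilon/4$,*
$$\mathbb E_\mu[f;K_t]\le C(\mathbb E_\gamma f^2)^{1/2}\ \text{ for all }f\ge0,\qquad\mu(K_t^c)\le Ce^{-c/\sigma^2}.$$

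*Proof.* By Lemma 1, $m\le1-3\varepsilon/4$ when $c_0$ is small. Let $J=J_t-\mathbb E_\gamma J_t$. Gaussian concentration and (10) give $\mathbb E_\gamma e^{pJ}\le e^{Cp^2}$ for real $p$. Write
$$d\mu=\mathcal Z^{-1}e^{J+J'}\,\mathbf 1\{\|S\|<1\}\,d\gamma,\qquad J'=-\tfrac12\log\det(I-S^\top S)-J_t,$$
so that $J'=0$ on $K_t$. By Cauchy–Schwarz, $\mathcal Z\ge\gamma(K_t)^2/\mathbb E_\gamma e^{-J}\ge c$. Another application proves the first claim.

To handle the singularity at $\|S\|=1$, let $N=r(d-r)$ and multiply all angles $\theta_i$ by $\chi=1-\varepsilon/(4N)$, keeping the singular vectors. The exponent in (4) equals
$$-\tfrac12\sum_i\sin^2\theta_i\,\big(u_i^\top\mathrm{diag}(b)u_i+v_i^\top\mathrm{diag}(a)v_i\big),$$
so it does not decrease. Next, $\sin^2\theta-\sin^2\theta'=\sin(\theta-\theta')\sin(\theta+\theta')$, and $\sin(\chi x)\ge\chi\sin x$ on $[0,\pi]$. Thus (8) and the volume element $d\theta$ together lose at most a factor $\chi^N\ge1/2$. If $A$ is the image of $\{t<\|S\|<1\}$, then $\mu(K_t^c)\le2\mu(A)$.

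Let $\delta(S)=(\sum_i(s_i-m)_+^2)^{1/2}$ be the Frobenius distance to $K_m$. On $A$, we have $\delta\ge\varepsilon/4$ and every $\cos\theta_i\ge\varepsilon/(4N)$. At most $4\delta^2/\varepsilon^2$ singular values exceed $t$. Hence on $A$,
$$2J'\le8\varepsilon^{-2}\delta^2\log(4N/\varepsilon)\le\delta^2/(4\sigma^2).$$
Gaussian isoperimetry gives $\gamma(\delta\ge u)\le e^{-u^2/(2\sigma^2)}$. Therefore
$$\mu(A)\le C\big(\mathbb E_\gamma[e^{\delta^2/(4\sigma^2)};\delta\ge\varepsilon/4]\big)^{1/2}\le Ce^{-c/\sigma^2}.\qquad∎$$

### B.3 Proof of Theorem 3

Keep the notation of Lemma 2. Both $\mu(K_t^c)$ and $\gamma(K_t^c)$ are at most $Ce^{-c/\sigma^2}$, and $\mathcal Z=\mathbb E_\gamma[e^J;K_t]/\mu(K_t)$. Hence
$$\mathrm{TV}(\mu,\gamma)\le C\,\mathbb E_\gamma|e^J-1|+Ce^{-c/\sigma^2}\le C(\mathrm{Var}_\gamma J)^{1/2}+C\sigma^2.$$
Index the entries of $S$ by $e,e'$. Since $J$ is even, $\mathbb E_\gamma\partial_eJ=0$. Applying the Gaussian Poincaré inequality twice gives
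$$\mathrm{Var}_\gamma J\le\mathbb E\sum_{e,e'}\sigma_e^2\sigma_{e'}^2(\partial_e\partial_{e'}J)^2\le\sum_e\sigma_e^4\,\mathbb E\sum_{e'}(\partial_e\partial_{e'}J)^2\le C\sum_e\sigma_e^4,$$
because the Hessian has bounded operator norm. Finally, $\sigma^2\le(\sum_e\sigma_e^4)^{1/2}$. ∎

### B.4 Proof of Theorem 2

Pass to a subsequence on which $\rho\to\rho_0$. The hypotheses and Lemma 1 give $\sigma^2\log^3d\to0$ and $m/\rho\to1$.

If $\rho_0<1$, Lemma 2 and Gaussian concentration give, for each $u>0$,
$$\mu\{|\|S\|-m|>u\rho\}\le Ce^{-u^2\rho^2/(4\sigma^2)}+Ce^{-c/\sigma^2}\to0.$$

If $\rho_0\ge1$, fix $0<s<t<1$, so that eventually $m\ge t$. Let $\nu=\gamma(\cdot\mid K_t)$. Gaussian concentration persists under conditioning on a convex set. By (10), $\mathbb E_\nu e^{2(J_t-\mathbb E_\nu J_t)}=O(1)$. Jensen's inequality and Cauchy–Schwarz then give
$$\mu(K_s)\le\mu(K_s\mid K_t)=O\big(\nu(K_s)^{1/2}\big).$$
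By Prékopa's theorem, $u\mapsto\log\gamma(K_u)$ is concave. Hence
$$\nu(K_s)=\frac{\gamma(K_s)}{\gamma(K_t)}\le\frac{\gamma(K_{m-(t-s)})}{\gamma(K_m)}\le2e^{-(t-s)^2/(2\sigma^2)}\to0.$$
Thus $\|S\|\to1$ in probability. ∎

## C Proof of Theorem 4

Assume (5). Let $\tau_0=\tan\arcsin(1-\varepsilon/4)$ and $\tau=\tau_0+1$.

### C.1 Recursion and one-step bound

Write $X=(Y,Z)\in\mathbb R^r\times\mathbb R^{d-r}$. For a tangent matrix $T$ and a step $w$, set
$$\xi=Z-TY,\qquad\zeta=Y+T^\top Z,\qquad\omega=(1/w+\zeta^\top Y)^{-1}.$$
As in [1], the update is $T_+=T+\omega\xi\zeta^\top$. Put $L=I+\omega\xi Z^\top$, $R=I-\omega Y\zeta^\top$ and $\mathcal N(T)=\left(\begin{smallmatrix}I&0\\T&I\end{smallmatrix}\right)$. Direct multiplication gives
$$(I+wXX^\top)\,\mathcal N(T)=\mathcal N(T_+)\begin{pmatrix}R^{-1}&wYZ^\top\\0&L\end{pmatrix}.\tag{11}$$
If primes denote the same quantities for a second matrix $T'$ and the same $w$, then (11) yields
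$$T'_+-T_+=L(T'-T)R'.\tag{12}$$

**The weights.** We have $\frac\eta2\mathrm{tr}\Lambda_\perp\le\rho^2$ and $\eta\,\mathrm{tr}\Lambda_*\le\alpha r$. So $\eta\,\mathrm{tr}\Sigma<2$, and $\eta_\circ>0$. Suppose $\|T\|\le\tau$. For both the corrected step and the step $\eta_\circ$,
$$\frac1\omega=\frac1{\bar\omega}+q,\qquad\frac1{\bar\omega}=\frac1\eta+\frac{\mathrm{tr}\Lambda_*-\mathrm{tr}\Lambda_\perp}2.$$
Here $c\eta\le\bar\omega\le C\eta$, and $q=X^\top\Omega X-\mathrm{tr}(\Omega\Sigma)$ with $\|\Omega\|\le C$. Since $\|\Sigma\|_F^2\le2\lambda_1/\eta$, the Hanson–Wright inequality gives
$$\|q\|_{L^p}\le C_p\sqrt{\lambda_1/\eta},\qquad\mathbb P\{\bar\omega|q|>1/2\}\le2e^{-c/\alpha}.\tag{13}$$

Call $\omega$ *exceptional* if $\bar\omega|q|>1/2$. Throughout Section C.1, exceptional weights are replaced by $\bar\omega$. Then $0<\omega\le2\bar\omega$, $|\omega-\bar\omega|\le C\eta^2|q|$ and $|\omega-\bar\omega+\bar\omega^2q|\le C\eta^3q^2$. For linear forms $\ell_i=u_i^\top X$, we have $\mathbb Eq\ell_1\ell_2=2u_1^\top\Sigma\Omega\Sigma u_2$. It follows that
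$$\|\omega-\bar\omega\|_{L^p}\le C_p\eta\sqrt{\eta\lambda_1},\qquad|\mathbb E(\omega-\bar\omega)\ell_1\ell_2|\le C\eta^2\lambda_1\|\ell_1\|_{L^2}\|\ell_2\|_{L^2}.\tag{14}$$

**The norm.** Now let $z=\lambda_r-\varepsilon\Delta$, and define
$$H=\mathrm{diag}\Big(\frac{\lambda_i+\varepsilon z/2}{z-\lambda_i}\Big)_{i>r},\qquad\|D\|_H^2=\mathrm{tr}(D^\top HD).$$
Then $\frac\varepsilon2I\preceq H\preceq4\kappa I$ and $H\Lambda_\perp\preceq zH-\Lambda_\perp$. Since $z-\lambda_i\ge(1-\varepsilon)(\lambda_r-\lambda_i)$,
$$\frac\eta2\mathrm{tr}(H\Lambda_\perp)+\frac\eta2\mathrm{tr}\Lambda_\perp=\Big(1+\frac\varepsilon2\Big)\frac\eta2\sum_{i>r}\frac{z\lambda_i}{z-\lambda_i}\le\frac{1+\varepsilon/2}{1-\varepsilon}\rho^2\le1-\frac\varepsilon2.$$
Consequently,
$$\bar\omega\,\mathrm{tr}(H\Lambda_\perp)\le2-\varepsilon,\qquad\mathrm{tr}(H\Lambda_\perp)\le C\rho^2/\eta.\tag{15}$$

**Lemma 3.** *Fix $T,T',D$ with $\|T\|,\|T'\|\le\tau$. For either step rule,*
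$$\mathbb E\|LDR'\|_H^2\le(1-c\tilde\eta)\|D\|_H^2.$$
*If $\omega''$ is the weight at $T$ for the other step rule and $F=(\omega-\omega'')\xi\zeta^\top$, then*
$$\mathbb E\|LDR'+F\|_H^2\le\|D\|_H^2+C\tilde\eta\,\alpha\kappa r\,(\rho^2+\|T\|^2).$$

*Proof.* Put $V=\|D\|_H^2$, $W=\mathrm{tr}(D^\top\Lambda_\perp D)$, $\varrho^2=\rho^2+\|T\|^2$ and $\Xi=\mathrm{Cov}(H^{1/2}\xi)$. Then
$$\|\Xi\|\le C\kappa\lambda_1,\qquad\mathrm{tr}\,\Xi\le\mathrm{tr}(H\Lambda_\perp)+C\alpha r\|T\|^2/\eta\le C\varrho^2/\eta.$$
The covariances of $\zeta,\zeta'\in\mathbb R^r$ have norm at most $C\lambda_1$. Expand $LDR'=D+A_1-A_2-A_3$, where
$$A_1=\omega\xi Z^\top D,\qquad A_2=\omega'DY\zeta'^\top,\qquad A_3=\omega\omega'(Z^\top DY)\xi\zeta'^\top.$$
Apply (14) column by column to $A_1$ and $F$, and row by row to $A_2$. Using $\alpha=\eta\lambda_1\kappa$, we get
$$\begin{aligned}
\mathbb E\langle D,A_1\rangle_H&\le\bar\omega(zV-W)+C\eta\alpha\sqrt{\Delta VW},\\
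\mathbb E\langle D,A_2\rangle_H&\ge\bar\omega\lambda_rV-C\eta\alpha\Delta V,\\
|\mathbb E\langle D,F\rangle_H|&\le C\eta^2\lambda_1\sqrt{r\lambda_1V\,\mathrm{tr}\,\Xi}\le C\tilde\eta\,\varrho\sqrt{\alpha\kappa rV}.
\end{aligned}$$
Hölder's inequality and the equivalence of moments of Gaussian polynomials give
$$\begin{aligned}
|\mathbb E\langle D,A_3\rangle_H|&\le C\eta^2\sqrt{\lambda_1W}\sqrt{r\lambda_1\|\Xi\|V}\le C\eta\alpha\sqrt{r\Delta VW},\\
\mathbb E\|A_2\|_H^2&\le C\eta^2r\lambda_1^2V=C\eta\alpha r\Delta V,\\
\mathbb E\|A_3\|_H^2&\le C\eta^4r\lambda_1^2W\,\mathrm{tr}\,\Xi\le C\eta\alpha rW,\\
\mathbb E\|F\|_H^2&\le C\eta^3r\lambda_1^2\,\mathrm{tr}\,\Xi\le C\tilde\eta\alpha r\varrho^2.
\end{aligned}$$
Only $A_1$ needs a sharp constant. Isserlis' formula gives $\mathbb E\|H^{1/2}\xi\|^2\|D^\top Z\|^2\le(\mathrm{tr}\,\Xi+2\|\Xi\|)W$. With (14) and (15),
$$\mathbb E\|A_1\|_H^2\le\bar\omega\big(2-\varepsilon+C\sqrt{\alpha r}\big)W.$$
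Now use $\|A_1+A\|_H^2\le(1+\varepsilon/4)\|A_1\|_H^2+C\|A\|_H^2$ with $A=F-A_2-A_3$. Summing the bounds,
$$\begin{aligned}
\mathbb E\|LDR'+F\|_H^2\le{}&V-2\varepsilon\bar\omega\Delta V-\tfrac\varepsilon2\bar\omega W+C\eta\sqrt{\alpha r}\,(\Delta V+W)\\
&+C\tilde\eta\big(\varrho\sqrt{\alpha\kappa rV}+\alpha r\varrho^2\big).
\end{aligned}$$
The second line is absent when $F$ is omitted. For small $c_0$, the first line is at most $(1-c\tilde\eta)V$. The AM–GM inequality finishes the proof. ∎

### C.2 Forgetting the initialization

**Lemma 4.** *For either step rule, let $\bar P_t$ be a trajectory whose starting point is independent of the data and of $U_0$. Let $T_t$ be its tangent matrices. Let $\mathcal G$ be the event that, up to time $n$, $\|T_t\|\le\tau$ and no weight is exceptional. The Haar-initialized iterate $\hat P_n$ with the same rule and data satisfies*
$$\mathbb P\big(\mathcal G\cap\{\|\hat P_n-\bar P_n\|_F>M^{-6}\}\big)\le M^{-2}.$$

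*Proof.* Let $\mathcal L=L_n\cdots L_1$ and $\mathcal R=R_1\cdots R_n$. Iterate Lemma 3 with $T'=T$ from each matrix unit $D$, and sum over the units. This gives
$$\mathbb E\big[\|\mathcal L\|_F^2\|\mathcal R\|_F^2;\mathcal G\big]\le C\kappa dr\,e^{-cn\tilde\eta}.\tag{16}$$
Generate the Haar subspace by a standard Gaussian $d\times r$ matrix $\Gamma$, and write $\mathcal N(T_0)^{-1}\Gamma=\binom{\Gamma_1}{\Gamma_2}$. By (11), there is a matrix $A$, depending only on $T_0$ and the data, such that
$$\hat T_n-T_n=\mathcal L\,\Gamma_2(\Gamma_1+A\Gamma_2)^{-1}\,\mathcal R.$$
Condition on $T_0$ and the data. On $\mathcal G$, the columns of $\Gamma_1+A\Gamma_2$ are i.i.d. Gaussian with covariance at least $(1+\tau)^{-2}I$, whatever $A$ is. Each row of the inverse of a square standard Gaussian matrix has norm distributed as $1/|N(0,1)|$. Hence the middle factor has norm at most $M^C$, except with probability $M^{-2}/2$.

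By (5), $\kappa\le n$. The claim follows for large $C_0$ from (16), Markov's inequality and $\|\hat P_n-\bar P_n\|_F\le\sqrt2\|\hat T_n-T_n\|_F$. ∎

### C.3 Proof of part (i)

Let $\bar P_t$ be the corrected trajectory started from $\mu$. Stationarity, Lemma 2 and (13) show that, with probability at least $1-Cne^{-c/\alpha}\ge1-n^{-2}$, we have $\|T_t\|\le\tau_0$ for all $t\le n$ and no exceptional weight. By Lemma 4,
$$\mathbb P\{\|P_n-\bar P_n\|_F>M^{-6}\}\le n^{-2}+M^{-2}.\tag{17}$$

We pass to total variation by smoothing. Conjugation by a fixed $O\in O(d)$ changes each of the two laws by at most $2M\|O-I\|_F$:

- For $\mu$, the log-density changes by at most $2\sqrt r\|O-I\|_F/(\eta\lambda_d)$, and $1/\eta\le n\lambda_1$.
- For $P_n$, conjugation amounts to replacing $\Sigma$ by $O\Sigma O^\top$. The Kullback–Leibler divergence per observation is $\frac12\sum_{i,j}O_{ij}^2(\lambda_j/\lambda_i-1)\le\frac{\lambda_1}{2\lambda_d}\|O-I\|_F^2$, and Pinsker's inequality applies.

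Now let $O$ be the orthogonal polar factor of $I+h\Gamma$, where $\Gamma$ is an independent standard Gaussian $d\times d$ matrix. Then $\mathbb E\|O-I\|_F\le2hd$.

For fixed $P,P'$, rotating through the principal angles gives $P'=O_0PO_0^\top$ with $\|O_0-I\|_F\le\sqrt2\|P-P'\|_F$. The matrix $OO_0$ is the polar factor of $O_0+h\Gamma O_0$. Comparing two Gaussian shifts gives $\mathrm{TV}(OPO^\top,OP'O^\top)\le\|P-P'\|_F/h$. Therefore
$$\mathrm{TV}(P_n,\bar P_n)\le8Mhd+\mathbb E\min\{1,\|P_n-\bar P_n\|_F/h\}.$$
With $h=M^{-4}$ and (17), this is at most $10M^{-2}+n^{-2}\le1/n$. ∎

### C.4 Proof of part (ii)

Since $\alpha\rho^2\ge M^{-2}$, we may assume $u\ge1/M$. Keep the stationary corrected trajectory $T_t$, and run the uncorrected algorithm from $T_0'=T_0$. By (12), the difference $D_t=T_t'-T_t$ satisfies $D_{t+1}=LD_tR'+F$. Here $L$ and $R'$ use the step $\eta_\circ$, and $F$ is as in Lemma 3.

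Freeze $D_t$ once $\|D_t\|_F>u/2$. If before then $\|T_t\|>\tau_0$ or one of the three weights is exceptional, set it to zero permanently. This second event has probability at most $n^{-2}$.

Lemmas 1 and 2 give $\mathbb E[\|T_t\|^2;\|T_t\|\le\tau_0]\le C(\mathbb E\|G\|^4)^{1/2}\le C\rho^2$. By Lemma 3, the modified process satisfies
$$\mathbb E\|D_n\|_H^2\le Cn\tilde\eta\,\alpha\kappa r\rho^2.$$
So freezing has probability at most $Cn\tilde\eta\,\alpha\kappa r\rho^2/u^2$.

If neither event occurs, the event $\mathcal G$ of Lemma 4 holds for both trajectories. Outside a further event of probability $2M^{-2}$, we get $\|P_n^\circ-P_n\|_F\le u/\sqrt2+2M^{-6}\le u$. ∎

## D Proof of Theorem 5

Throughout, $0<t\le\pi/48$. Note that $1/16<\pi/48$.

**Lemma 5.** *Let a law on $\mathrm{Gr}$ be invariant under coordinate sign changes in some orthonormal basis. If it gives $\mathbb B(Q,t)$ mass greater than $1/2$, then this ball contains a coordinate projector.*

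*Proof.* For each diagonal sign matrix $D$, the balls of radius $t$ about $Q$ and $DQD$ intersect. So $\vartheta(Q,DQD)\le2t$. Averaging over $D$ gives $\|Q-\mathrm{diag}\,Q\|\le2t$.

By Weyl's inequality, rounding $\mathrm{diag}\,Q$ gives a coordinate projector $E$ of rank $r$ with $\|Q-E\|\le4t$. In particular, $\vartheta(Q,E)<\pi/4$. For $D=2E-I$, the principal angles between $Q$ and $DQD$ are then twice those between $Q$ and $E$. Hence $\vartheta(Q,E)\le t$. ∎

**Lemma 6.** *Let $A$ be a fixed invertible matrix with singular values $s_1\ge\dots\ge s_d$, and let $P$ be Haar. If $\mathbb P\{A\cdot P\in\mathbb B(Q,t)\}>1/2$, then $s_{r+1}/s_r<\tan2t$, and the leading rank-$r$ left singular projector of $A$ lies in $\mathbb B(Q,t)$.*

*Proof.* In the left singular basis, $A\cdot P$ has the law of $\mathrm{diag}(s)\cdot P$, which is sign invariant. Lemma 5 gives a coordinate projector $E\in\mathbb B(Q,t)$, with index set $\mathcal J$. With probability greater than $1/2$, the tangent matrix of $\mathrm{diag}(s)\cdot P$ relative to $E$ has norm at most $\tan2t$.

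For $i\notin\mathcal J$ and $j\in\mathcal J$, its $(i,j)$ entry is $s_i/s_j$ times an entry of $\Gamma_2\Gamma_1^{-1}$, where $\Gamma_1,\Gamma_2$ are independent standard Gaussian matrices. Such an entry is standard Cauchy, so its absolute value has median one. Therefore $s_i/s_j<\tan2t<1$ for all these pairs, and $\mathcal J=\{1,\dots,r\}$. ∎

We now prove (6), first for $\Sigma\succ0$. Steps 1 and 2 of Appendix A use no eigengap, so $\mu$ is stationary. Suppose $\delta:=\mathbb P\{P_n\notin\mathbb B(Q,t)\}<1/6$. Let $\mathcal B$ be the open ball of radius $3t$ about $Q$, and let $\mathcal B^+=\mathbb B(Q,\pi/4-t)$.

**Step 1: Concentration at time $n$ forces a peak of $\mu$.** Write $P_n=\Pi\cdot P_0$ with $\Pi=g(X_n)\cdots g(X_1)$. By Markov's inequality, $\Pi$ satisfies the hypothesis of Lemma 6 with probability at least $1-2\delta$. Its factors are symmetric and i.i.d., so $\Pi^\top$ has the same law. Thus, with probability at least $1-4\delta>1/3$, the leading left and right singular projectors of $\Pi$ both lie in $\mathbb B(Q,t)$, and $s_{r+1}/s_r<\tan2t$.

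On this event, take any $P\in\mathcal B^+$. Its tangent matrix relative to the right singular projector has norm at most one. The tangent matrix of $\Pi\cdot P$ relative to the left singular projector therefore has norm less than $\tan2t$. Hence $\Pi\cdot\mathcal B^+\subset\mathcal B$. By stationarity,
$$\mu(\mathcal B)=\mathbb E\,\mu\{P:\Pi\cdot P\in\mathcal B\}>\tfrac13\,\mu(\mathcal B^+).\tag{18}$$

**Step 2: There is no peak at a wrong eigenspace.** The law of $P_n$ is sign invariant in the eigenbasis of $\Sigma$. By Lemma 5, $\mathbb B(Q,t)$ contains a coordinate projector $E$. Suppose $E\ne P_*$, and choose $j\le r<i$ with $E_{jj}=0$ and $E_{ii}=1$.

Let $O_\pm$ rotate the $(i,j)$ plane by $\pm\phi$, where $\phi=8t$. The projectors $E$, $O_+\cdot E$ and $O_-\cdot E$ are at mutual distance at least $8t$, and $\mathcal B$ lies in the open ball of radius $4t$ about $E$. So $\mathcal B$, $O_+\cdot\mathcal B$ and $O_-\cdot\mathcal B$ are disjoint. They all lie in $\mathbb B(Q,11t)\subset\mathcal B^+$.

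The ratio of the density of $\mu$ at $O_\pm\cdot P$ to its density at $P$ is
$$\exp\Big\{\eta^{-1}(\lambda_i^{-1}-\lambda_j^{-1})\big[(P_{ii}-P_{jj})\sin^2\phi\pm P_{ij}\sin2\phi\big]\Big\}.$$
For $P\in\mathcal B$, we have $P_{ii}\ge1/2\ge P_{jj}$. Since $\lambda_i\le\lambda_j$, the two ratios have product at least one, and hence sum at least two. It follows that $\mu(\mathcal B^+)\ge3\mu(\mathcal B)$, contradicting (18). So $E=P_*$, which proves (6) for $\Sigma\succ0$ and $0<t\le\pi/48$.

**Step 3: Singular covariances and coverage.** For general $\Sigma$ and $0\le t\le1/16$, fix $t'\in(t,\pi/48]$. As $s\downarrow0$, the iterate for $\Sigma+sI$ converges in law to $P_n$. For small $s$, it therefore lies in $\mathbb B(Q,t')$ with probability greater than $5/6$. So $P_*\in\mathbb B(Q,t')$, and letting $t'\downarrow t$ proves (6).

Finally, condition on $Q=P^{(0)}$. Algorithm 1 fails to cover only if all $B$ other outputs lie in
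$$\{P:\ \vartheta(P,Q)\le1/16,\ \ \vartheta(P,Q)<\vartheta(P_*,Q)\}.$$
This set is an increasing union of balls that exclude $P_*$. By (6), each output lies in it with probability at most $5/6$. Independence gives the bound $(5/6)^B$. ∎
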